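# Self-Tuning Control with a Guessed Gain as Self-Extrapolation: Regret Lower Bounds and Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-tuning regulator of Åström and Wittenmark learns a linear system by least squares while controlling it. In its original form, it replaces the unknown input gain $b$ by a fixed guess $\beta$. A classical design rule says that any guess with $0<b/\beta<2$ will do, but the known global guarantees require $\beta=b$. We show that the rule is false. During a fast transient, the closed loop reduces to a sequence whose next term is $1-b/\beta$ times its own least-squares extrapolation. We prove that this recursion has explosive solutions for every gain error, however small. Consequently, for every autoregressive plant of even order with Gaussian noise, the expected regret is at least $e^{\Omega(T^2)}$ whenever $\beta\ne b$, while it is at most $T^{o(1)}$ when $\beta=b$. We then construct an open set of ratios $b/\beta\in(0,1)$, accumulating at zero, for which an explosive solution is attracting. For these ratios, every second-order plant diverges with positive probability. The rule therefore fails for almost-sure stability as well, at the smallest order where it could.

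## 1 Introduction

The self-tuning regulator [1] is one of the oldest algorithms for learning to control an unknown system. At each step it fits a linear model by least squares and applies the input that would be optimal if the fit were exact. The original algorithm does not estimate the coefficient $b$ of the current input. It fixes a guess $\beta$, and relies on the other estimates to rescale themselves so that the feedback law comes out right. Practice since the early literature [1, 2] has been to give $\beta$ the correct sign and more than half the correct magnitude:
$$0<b/\beta<2. \tag{1}$$
For gradient-type updates, conditions of this kind are provably sufficient [3, 4]. For least squares, Guo and Chen [5] proved global stability and optimality when $\beta=b$. To our knowledge, whether (1) suffices has remained open.

We answer this question negatively, both for expected regret and for almost-sure stability. When the output grows very fast, the latest observations dominate the design matrix, and least squares interpolates them. The closed loop then follows a deterministic recursion that depends only on the ratio $b/\beta$ and the order. We find explosive solutions of this recursion and show that the stochastic system can follow them.

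**Contributions.** Our results hold for arbitrary plant coefficients and arbitrary initialization.

(i) For every even order and every $\beta\neq b$, the regret exceeds $e^{\gamma T^2}$ with probability at least $e^{-CT}$. Expected regret is thus sublinear if and only if $\beta=b$ (Theorem 1).

(ii) For order two and an open set of ratios satisfying (1), the output diverges with positive probability. This set contains arbitrarily small ratios, so a very cautious guess does not ensure stability (Theorem 2).

(iii) We give a general reduction that turns self-similar solutions of the limiting recursion into lower bounds for the noisy least-squares loop (Proposition 3).

## 2 Related work

Goodwin, Ramadge and Caines [3, 4] proved global convergence of projection and stochastic-gradient controllers. For least squares, Kumar [7] treated Gaussian noise outside a null set of plants. Guo and Chen [5] treated all minimum-phase plants, with the gain either known or estimated under a safeguard, and Guo [6] obtained logarithmic laws for the regret. The closest recent result is due to Liu [8], who proves almost-sure stability, optimality and consistency when the gain is *estimated* with no safeguard. These least-squares results do not cover a gain that is *fixed at a wrong value*. On the negative side, Xu and Li [9] show that small bounded disturbances can destabilize a least-squares regulator. Our noise is i.i.d. Gaussian, and our divergence also occurs without noise. In online learning, the update we study is a version of the online Newton step [10] with learning rate $b/\beta$ and no projection. Exact knowledge of the input matrix is known to permit logarithmic regret in linear-quadratic control under a nondegeneracy condition [11].

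Our proofs use several classical ideas. Mareels and Bitmead [12] studied an undermodelled adaptive controller through a rational map of the plane. The extrapolation in our limiting recursion is Prony's. We follow its solutions by the Lyapunov–Perron method, and we find attracting cycles near folds of an area-contracting map, in the spirit of Newhouse [13].

## 3 Problem setup

**Plant.** Fix an order $d\ge1$ and write $\varphi_t=(y_t,\dots,y_{t-d+1})^\top$. The output obeys
$$y_{t+1}=\theta_\star^\top\varphi_t+b\,u_t+w_{t+1},\qquad t\ge0,$$
where $\theta_\star\in\mathbb R^d$ and $b\neq0$ are unknown. Such a plant is minimum phase and has unit delay.

**Regulator.** The learner fixes $\beta\ne0$, a vector $\theta_0$ and a positive definite matrix $G_{-1}$. At time $t$ it computes
$$\theta_t=\arg\min_\theta\Big\{\|\theta-\theta_0\|_{G_{-1}}^2+\sum_{s<t}(y_{s+1}-\beta u_s-\theta^\top\varphi_s)^2\Big\},\qquad u_t=-\theta_t^\top\varphi_t/\beta .$$

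**Closed loop.** Define
$$c=b/\beta,\qquad \eta=1-c,\qquad k_t=\theta_\star-c\,\theta_t,\qquad G_t=G_{-1}+\sum_{s=0}^t\varphi_s\varphi_s^\top .$$
The learner's prediction of $y_{t+1}$ is always zero, so the recursive form of least squares gives
$$y_{t+1}=k_t^\top\varphi_t+w_{t+1},\qquad k_{t+1}=k_t-c\,G_t^{-1}\varphi_t\,y_{t+1}. \tag{2}$$
The optimal controller corresponds to $k_t=0$, and the learner can represent it for every $\beta$.

**Assumption 1 (Gaussian noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The initial data $(\varphi_0,\theta_0,G_{-1})$ are deterministic and otherwise arbitrary.

This assumption is in force throughout.

**Regret functional.** The optimal controller achieves $y_t=w_t$. We define
$$R_T=\sum_{t=1}^T(y_t-w_t)^2,$$
so that $\mathbb E R_T=\mathbb E\sum_{t\le T}y_t^2-T\sigma^2$.

## 4 Theoretical analysis: expected regret

We begin with two cases in which the regulator works (Section 4.1). We then construct explosive solutions of a limiting recursion (Section 4.2) and transfer them to the true loop (Section 4.3).

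### 4.1 Baselines: exact gain and first order

The following statements come from the arguments of [5] and [4], respectively. Appendix B.1 gives short proofs.

**Proposition 1 (Baselines).**

(a) *If $c=1$, then $\mathbb ER_T\le\exp(O(\sqrt{\log T}))$ for every $d$.*

(b) *If $d=1$ and $0<c<2$, then $R_T=o(T)$ almost surely.*

To see what changes otherwise, put $V_t=k_t^\top G_{t-1}k_t$ and $h_t=\varphi_t^\top G_t^{-1}\varphi_t$. Without noise,
$$V_{t+1}-V_t=(1-2c+c^2h_t)(k_t^\top\varphi_t)^2.$$
As the leverage $h_t$ approaches one, the coefficient tends to $(1-c)^2$. Any gain error therefore lets the usual Lyapunov function increase. The question is whether high leverage can sustain itself.

### 4.2 Self-extrapolation and accelerating orbits

Index coordinates by $0,\dots,d-1$. Let $H_t=(y_{t-i-j})_{i,j=0}^{d-1}$ be the Hankel matrix whose rows are the last $d$ regressors. If $G_t$ is replaced by $H_t^2$ and the noise is dropped, (2) becomes
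$$y_{t+1}=k_t^\top\varphi_t,\qquad k_{t+1}=k_t-c\,y_{t+1}H_t^{-1}e_0. \tag{3}$$
This update makes $k_{t+1}^\top\varphi_t=\eta y_{t+1}$. It leaves the inner products with the preceding $d-1$ regressors unchanged. After $d$ steps we therefore have $H_{t-1}k_t=\eta\varphi_t$, and
$$y_{t+1}=\eta\,\varphi_t^\top H_{t-1}^{-1}\varphi_t . \tag{4}$$
In words, one fits an order-$d$ linear recurrence to the last $2d$ values, extrapolates one step, and multiplies by $\eta$. Conversely, a solution of (4) solves (3) with $k_t=\eta H_{t-1}^{-1}\varphi_t$. Equation (4) is invariant under the *rescalings* $y_t\mapsto\alpha\lambda^ty_t$ with $\alpha,\lambda\ne0$.

**Definition 1 (Accelerating orbit).** An accelerating orbit is a real solution $(y_t)_{t\in\mathbb Z}$ of (4) such that every $H_t$ is invertible and $\varrho^{-t^2/2}y_t$ is periodic for some $\varrho>1$.

For $d=2$, the state of (4) is a window of four consecutive values. We call a window modulo rescaling a *shape*. Where the values are nonzero, two consecutive ratios $x_t=y_{t-1}y_{t+1}/y_t^2$ are coordinates for the shape, and (4) reads
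$$x_{t+1}=\eta+\eta\,\frac{(1-1/x_t)^2}{x_{t-1}-1}. \tag{5}$$
In these coordinates, invertibility of the Hankel matrices means $x_t\neq1$.

**Lemma 1 (Periodic shapes).** *Let $d=2$ and $\eta\ne0$. Suppose a solution of (4) with invertible Hankel matrices returns to its shape after $N$ steps. Then $y_{t+N}=\alpha\Pi^ty_t$ for some $\alpha,\Pi\neq0$, and the return map on shapes has Jacobian determinant $\eta^N/\Pi^2$. If $|\Pi|>1$, a rescaling of $y$ is an accelerating orbit.*

When no $y_t$ vanishes, $\Pi$ is the product of the $x_t$ over one period.

**Proposition 2 (Existence of accelerating orbits).** *For every even $d$ and every $c\notin\{0,1\}$, equation (4) has an accelerating orbit.*

**Proof sketch.** For $0<c\le2$ with $c\neq1$, a topological argument gives a four-cycle of (5). Once per period the data are close to a geometric sequence. The fit is then ill-conditioned, and the extrapolated value is large. An exact product formula shows that this outweighs the factor $\eta$, so $|\Pi|>1$. For the remaining $c$, order one already has an accelerating orbit. Inserting zeros between terms gives the higher orders.

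### 4.3 Regret under an arbitrary gain error

For $d=2$, call an accelerating orbit *attracting* if the Jacobian of its return map on shapes has spectral radius less than one.

**Proposition 3 (Transfer to the stochastic loop).** *Suppose (4) has an accelerating orbit for the pair $(c,d)$. There are $\gamma,C>0$, depending only on the orbit, such that the following hold for every plant and initialization.*

(a) *For all sufficiently large $T$, $\ \mathbb P(R_T\ge e^{\gamma T^2})\ge e^{-CT}$.*

(b) *If $d=2$ and the orbit is attracting, then $\mathbb P(R_T\ge e^{\gamma T^2}\text{ for all large }T)>0$.*

**Proof sketch.** After rescaling, the exact loop is a smooth map, and the accelerating orbit is one of its periodic orbits. The initial noise can bring the state close to this orbit. Later noise is tiny compared with the output, and the initial noise can compensate for it. Staying close for $T$ steps requires only exponential precision in a fixed number of variables. If the orbit is attracting, a fixed precision suffices for all time.

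Propositions 1(a), 2 and 3(a) give our first main result.

**Theorem 1 (No gain error is tolerated in expectation).** *Let $d$ be even and $\beta\neq b$. There are $\gamma,C>0$, depending only on $d$ and $b/\beta$, such that for every plant, every initialization and all sufficiently large $T$,*
$$\mathbb P\big(R_T\ge e^{\gamma T^2}\big)\ge e^{-CT},\qquad\text{and hence}\qquad \mathbb E\,R_T^{\,s}\ge e^{s\gamma T^2-CT}\quad\text{for all }s>0.$$
*In particular, for even $d$, the expected regret is $o(T)$ if and only if $\beta=b$.*

The theorem applies even to the plant $y_{t+1}=bu_t+w_{t+1}$, with the learner initialized at the optimal controller. Taking $\delta=e^{-CT}/2$ also rules out any regret bound that holds with probability $1-\delta$ and is polynomial in $T$ and $1/\delta$.

The events in Theorem 1 may become rarer as $T$ grows, so the theorem does not decide whether the loop is almost surely stable. Section 5 addresses that question.

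## 5 Theoretical analysis: almost-sure stability

### 5.1 Attracting orbits under a cautious guess

A large $|\beta|$ makes the learning rate $c$ small, which would seem to be the safest choice. Yet attracting orbits occur in this regime.

**Proposition 4 (Existence of attracting orbits).** *There is an open set $\mathcal U\subset(0,1)$ with $\inf\mathcal U=0$ such that, for $d=2$ and every $c\in\mathcal U$, equation (4) has an attracting accelerating orbit.*

**Proof sketch.** For small $c$, a solution of (4) is close to a sum of two geometric sequences most of the time. When one of them becomes negligible, the fit degenerates and a short burst changes both ratios. We join one long phase to one burst and obtain a curve of periodic shapes, along which $c$ is not monotone. At a turning point, one eigenvalue of the return map crosses $1$. By Lemma 1, the product of the two eigenvalues lies in $(0,1)$. Both are therefore inside the unit circle somewhere on the curve.

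### 5.2 Divergence with positive probability

Propositions 3(b) and 4 give our second main result.

**Theorem 2 (The classical rule does not ensure stability).** *Let $d=2$ and $b/\beta\in\mathcal U$. There is $\gamma>0$ such that, for every plant and every initialization,*
$$\mathbb P\big(R_T\ge e^{\gamma T^2}\ \text{for all sufficiently large }T\big)>0.$$
*In particular, $T^{-1}\sum_{t\le T}y_t^2\to\infty$ with positive probability, although (1) holds.*

By Proposition 1(b), two is the smallest order at which this can happen.

## 6 Numerical illustration

The four-cycles behind Theorem 1 can be checked by substitution into (5). The rounded values below are not used in any proof.

| $b/\beta$ | $x_0$ | $x_1$ | $x_2$ | $x_3$ | $\Pi$ |
|---|---|---|---|---|---|
| $1/2$ | $1.0368$ | $0.4995$ | $14.14$ | $-0.3628$ | $-2.66$ |
| $3/2$ | $1.2311$ | $-0.4844$ | $-20.82$ | $-0.1300$ | $-1.61$ |

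In the first row, every output is half of its own extrapolation. Even so, the growth ratio $|y_{t+1}/y_t|$ increases by a factor of about $2.66$ every four steps.

## 7 Conclusion

The condition $0<b/\beta<2$ does not make the fixed-gain least-squares regulator globally stable. At every even order, any error in the gain raises the expected regret from at most $T^{o(1)}$ to at least $e^{\Omega(T^2)}$. At order two, an open set of admissible guesses produces divergence with positive probability. Both effects arise because least squares interpolates its own fast transients, and a wrong gain feeds part of the resulting extrapolation back into the plant.

## 8 Limitations

We do not determine all ratios for which the loop is almost surely stable. In particular, almost-sure stability may hold on an interval around $b/\beta=1$, even though Theorem 1 excludes such an interval for expected regret. The set $\mathcal U$ is not explicit, and its components may be very short. From a benign initialization, our probability bounds are extremely small, so they do not describe typical runs. We do not treat odd orders above one, longer delays, or models with past inputs among the regressors.

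## Appendix A Technical preliminaries

We use three standard theorems.

**Theorem A.1 (Poincaré–Miranda).** *Let $(F_1,F_2)$ be continuous on a closed rectangle. Suppose each $F_i$ is nonpositive on one of the two sides perpendicular to the $i$th axis and nonnegative on the other. Then $F_1$ and $F_2$ have a common zero.*

**Theorem A.2 (Schauder–Tychonoff).** *A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.*

**Theorem A.3 (Vitali).** *Let $\Omega\subset\mathbb C^m$ be a connected open set that meets $\mathbb R^m$. A uniformly bounded sequence of holomorphic functions that converges on $\Omega\cap\mathbb R^m$ converges locally uniformly on $\Omega$, together with its derivatives.*

The next lemma is a form of the Lyapunov–Perron construction. It requires no hyperbolicity.

**Lemma A.4 (Following a fixed point).** *Let $F(z,\omega)$ be $C^2$ near $(z^*,0)$, with $F(z^*,0)=z^*$ and $A=\partial_zF(z^*,0)$. Let $\lambda\in(0,1)$ differ from the modulus of every eigenvalue of $A$. Let $E^+$ be the spectral subspace for the moduli above $\lambda$.*

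*Fix $C_0$, and let $\delta$ be sufficiently small. Suppose $z_0(v)$ and $\omega_j(v)$ are continuous on $\{v\in E^+:|v|\le\delta\}$ and satisfy*
$$|z_0(v)-z^*-v|\le C_0\delta^2,\qquad|\omega_j(v)|\le C_0\delta^2\lambda^j\quad(j\ge0).$$
*Then for some $v$, the iterates $z_{j+1}=F(z_j,\omega_j(v))$ from $z_0(v)$ satisfy $|z_j-z^*|\le\delta\lambda^j$ for all $j$.*

*Proof.* Let $\pi^+$ and $\pi^-$ be the spectral projections for the moduli above and below $\lambda$. For some $\lambda_-<\lambda<\lambda_+$, we have $\|A^j\pi^-\|=O(\lambda_-^j)$ and $\|A^{-j}\pi^+\|=O(\lambda_+^{-j})$.

Consider the set of $(v,f_0,f_1,\dots)$ with $v\in E^+$, $|v|\le\delta$ and $|f_j|\le\delta\lambda^j$. It is convex and compact in the product topology. Put
$$\nu_{-1}=z_0(v)-z^*-v,\qquad \nu_j=F(z^*+f_j,\omega_j(v))-z^*-Af_j\quad(j\ge0).$$
Then $|\nu_j|=O(\delta^2\lambda^j)$. Define
$$v'=-\sum_{i\ge-1}A^{-1-i}\pi^+\nu_i,\qquad f_j'=\sum_{i=-1}^{j-1}A^{j-1-i}\pi^-\nu_i-\sum_{i\ge j}A^{j-1-i}\pi^+\nu_i .$$
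The series converge uniformly, with $|v'|=O(\delta^2)$ and $|f_j'|=O(\delta^2\lambda^j)$. For small $\delta$, this defines a continuous self-map, which has a fixed point by Theorem A.2. At that point, $f_0=v+\nu_{-1}$ and $f_{j+1}=Af_j+\nu_j$. Thus $z_j=z^*+f_j$. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Proposition 1

**Part (a).** Here $C$ may depend on the plant, $\sigma$ and the initialization. Put $\mu_t=k_t^\top\varphi_t$, $\alpha_t=(1-h_t)\mu_t^2$ and $A=\sum_{t<T}\alpha_t$.

*Step 1: The normalized errors.* For $c=1$, equation (2) gives
$$V_{t+1}=V_t-\alpha_t+X_t,\qquad X_t=-2(1-h_t)\mu_tw_{t+1}+h_tw_{t+1}^2 .$$
A Gaussian integral shows that
$$\mathbb E\big[e^{X_t/(8\sigma^2)}\mid w_1,\dots,w_t\big]\le e^{\alpha_t/(16\sigma^2)+h_t/4}.$$
Apply Markov's inequality to the corresponding supermartingale. With probability at least $1-\delta$,
$$A\le2V_0+4\sigma^2\sum_{t<T}h_t+16\sigma^2\log(1/\delta).$$
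Let $\ell=\log(T/\delta)$ with $T\ge3$. With probability at least $1-\delta$, we also have $\max_{t\le T}w_t^2\le C\ell$, and then $|\varphi_t|^2\le2R_t+C\ell$. Since $\sum_{t<T}h_t\le\log(\det G_{T-1}/\det G_{-1})$, on both events
$$A\le C\big(\ell+\log(1+R_T)\big).$$

*Step 2: Removing the normalization.* Put $\tau_t=\operatorname{tr}(G_{t-1}^{-1}-G_t^{-1})$, so that $\sum_t\tau_t\le C$. We have
$$(1-h_t)^{-1}=1+\varphi_t^\top G_{t-1}^{-1}\varphi_t\le2+\tau_t|\varphi_t|^2.$$
Hence $R_{t+1}\le(1+2\alpha_t\tau_t)R_t+C\ell\alpha_t$. The inequality $1+x\le e^{\sqrt x}$ and Cauchy–Schwarz give $R_T\le C\ell Ae^{C\sqrt A}$.

Together with Step 1, this implies $\log(1+R_T)\le C\sqrt{\log(T/\delta)}$ with probability at least $1-2\delta$. Integrating over $\delta$ proves (a).

**Part (b).** For $d=1$, we have $k_{t+1}=(1-ch_t)k_t-cy_tw_{t+1}/G_t$. Therefore
$$\mathbb Ek_{t+1}^2\le\mathbb Ek_t^2-c(2-c)\,\mathbb E\frac{\mu_t^2}{G_t}+c^2\sigma^2\,\mathbb E\frac{y_t^2}{G_t^2}.$$
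Since $\sum_t y_t^2/G_t^2\le1/G_{-1}$, the sum $\sum_t\mu_t^2/G_t$ is almost surely finite. If $G_t$ is bounded, so is $R_T$. Otherwise, Kronecker's lemma gives $R_T=o(G_{T-1})$. As $G_{T-1}\le2R_T+O(T)$ almost surely, we obtain $R_T=o(T)$. ∎

### B.2 Proof of Lemma 1

The identity $y_{t+N}=\alpha\Pi^ty_t$ holds on the initial window. By invariance of (4) under rescaling, it holds at all later times, and it extends the solution to negative times.

Write $\Delta_t=y_{t-1}y_{t+1}-y_t^2$. Equation (4) says that
$$y_4=\eta\,\frac{y_2^3-2y_1y_2y_3+y_0y_3^2}{\Delta_1},\qquad\text{so}\qquad \frac{\partial y_4}{\partial y_0}=-\eta\frac{\Delta_2^2}{\Delta_1^2}. \tag{6}$$
One step on windows thus has determinant $\eta\Delta_2^2/\Delta_1^2$. Over $N$ steps, the determinant is $\eta^N(\Delta_{N+1}/\Delta_1)^2=\eta^N\alpha^4\Pi^4$. Undoing the rescaling divides this by $\alpha^4\Pi^6$.

On the rescalings $(\alpha',\lambda)$ of the initial window, the resulting map acts by $(\alpha',\lambda)\mapsto(\alpha'\lambda^N,\lambda)$. This accounts for two eigenvalues equal to $1$. The determinant on shapes is therefore $\eta^N/\Pi^2$.

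Finally, take $\varrho=|\Pi|^{1/N}$, and choose $\lambda>0$ with $\lambda^N\varrho^{N^2/2}=|\alpha|$. Then $p_t=\lambda^{-t}\varrho^{-t^2/2}y_t$ satisfies $p_{t+N}=\pm(\pm1)^tp_t$, so it has period $4N$. ∎

### B.3 Proof of Proposition 2

*Step 1: Equations for a four-cycle.* Let $d=2$ and $\eta\in[-1,1)\setminus\{0\}$. Put $\bar D=\eta^2/(1-\eta)$. For $(a,D)\in[1,5]\times[0,\bar D]$, define
$$m=1-\frac{(1-1/a)^2}{1+D},\qquad B=\eta m,\qquad Z=\frac{(a-1)mB}{(a-1)B^2+(1-B)^2},$$
$$E=\max\Big\{0,\ \eta\Big(\frac{(1-Z)_+^2}{1-B}-1\Big)\Big\}.$$
These functions are continuous. We have $1/a\le(2a-1)/a^2\le m\le1$, $\ \eta Z\ge0$, and $0\le E\le\eta B/(1-B)\le\bar D$. Set
$$F_1=\eta Z(1+D)^2-E^2(a-\eta)(1-Z),\qquad F_2=E-D.$$

*Step 2: Existence.* We have $F_2\ge0$ at $D=0$ and $F_2\le0$ at $D=\bar D$. At $a=1$, we have $Z=0$ and $E=\bar D$, so $F_1<0$.

At $a=5$, we have $m\in[9/25,1]$, and hence $4m^2+(1-m)^2\le4m$. Moreover,
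$$\frac ZB=\frac{4m}{4B^2+(1-B)^2}.$$

- If $\eta>0$, convexity in $B\in[0,m]$ bounds the denominator by $\max\{1,\,4m^2+(1-m)^2\}\le4m$. Thus $Z\ge B$, and $(1-Z)_+^2\le1-B$.
- If $\eta<0$, the denominator is at most $4m^2+(1+m)^2\le8m$. Thus $|Z|\ge|B|/2$, and $(1-Z)^2\ge1-B$.

In both cases $E=0$ and $F_1>0$. Theorem A.1 now gives a common zero. At this zero, $a>1$, so $\eta Z>0$ and $D=E>0$. This forces $Z<1$, and it forces $Z<B$ when $\eta>0$. Therefore
$$D=\frac{\eta(B-2Z+Z^2)}{1-B},\qquad D^2(a-\eta)(1-Z)=\eta Z(1+D)^2. \tag{7}$$
The definitions of $B$ and $Z$, together with (7), say exactly that $(a,\,B,\,1/Z,\,-D)$ is a cycle of (5). None of its entries equals $0$ or $1$.

*Step 3: Growth.* By (7),
$$|\Pi|=\frac{aBD}{Z}=(1+D)^2\cdot\frac{a(1-B)}{a-\eta}\cdot\frac{B}{(1-Z)(B-2Z+Z^2)} .$$
Suppose $\eta<0$. The second factor is at least one because $am\ge1$. The third exceeds one because
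$$0<(1+|Z|)(|B|-2|Z|-Z^2)\le|B|+|Z||B|-2|Z|<|B|.$$

Suppose $\eta>0$. From $Z<B$ we get $(a-1)(m-B^2)<(1-B)^2$. Since $m\ge B$, this gives $(a-1)B<1-B$. The denominator in the definition of $Z$ is therefore less than $1-B$, so $Z/B>(1-1/a)/(1-B)$. The third factor is then at least
$$\frac B{B-Z}\ \ge\ 1+\frac ZB\ >\ 1+\frac{B(1-1/a)}{1-B}\ =\ \frac{a-B}{a(1-B)}\ \ge\ \frac{a-\eta}{a(1-B)}.$$
The last expression is the reciprocal of the second factor.

Thus $|\Pi|>1$ in both cases, and Lemma 1 gives an accelerating orbit.

*Step 4: Other ratios and orders.* If $|\eta|>1$, then $y_t=\eta^{t(t-1)/2}$ solves (4) for $d=1$. It is an accelerating orbit after rescaling.

Now let $y$ be an accelerating orbit of order $d_0$, and let $d=Ld_0$. Set $\tilde y_{Lt}=y_t$, and set $\tilde y=0$ at all other times. Group the rows and columns of a $d\times d$ Hankel matrix of $\tilde y$ by their residues modulo $L$. Each block row and block column contains exactly one nonzero block, which is a $d_0\times d_0$ Hankel matrix of $y$. The matrix is therefore invertible.

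The order-$d_0$ recurrence fitted to $y$, with its lags multiplied by $L$, solves the order-$d$ fitting equations. Indeed, $d_0$ of these are the original equations, and the rest read $0=0$. Hence $\tilde y$ solves (4). It is accelerating with parameter $\varrho^{1/L^2}$. Taking $d_0\in\{1,2\}$ completes the proof. ∎

### B.4 Auxiliary lemmas for Proposition 3

Fix an accelerating orbit with parameter $\varrho$, and let $P\ge2d$ be a period. For a time $n$ and constants $M,K>0$, define
$$S_t=MK^{t-n}\varrho^{(t-n)^2/2},\qquad D_t=\operatorname{diag}(S_{t-i})_{i=0}^{d-1}.$$
For the true loop (2), put
$$Y_t=\frac{y_t}{S_t},\qquad\kappa_t=\frac{D_tk_t}{S_{t+1}},\qquad\Gamma_t=\frac{S_t^2}{S_{t-d+1}^2}D_t^{-1}G_{t-d}D_t^{-1},\qquad\varepsilon_t=\frac{S_t}{S_{t+1}}.$$
The *scaled state* is $z_t=(Y_t,\dots,Y_{t-2d+2};\kappa_t;\Gamma_t;\varepsilon_t)$. Write $\hat H_t=(\varrho^{ij}Y_{t-i-j})_{i,j=0}^{d-1}$, and let $\mathcal L$ be the subspace $\{\Gamma=0,\ \varepsilon=0\}$.

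**Lemma 2 (Scaled dynamics).** *There is a rational map $\Phi$, depending only on $c,d,\varrho$, with the following properties.*

1. *It is smooth near each point of $\mathcal L$ where $\hat H$ is invertible, and near such points $z_{t+1}=\Phi(z_t,w_{t+1}/S_{t+1})$.*
2. *The map $\Phi(\cdot,0)$ preserves $\mathcal L$ and acts on it as the scaled form of (3). The accelerating orbit gives a point $z^*\in\mathcal L$ of period $P$.*
3. *On the quotient by $\mathcal L$, the derivative of the $P$-step map at $z^*$ has eigenvalues $0$ and $\varrho^{-P}$.*

*Proof.* Since $S_tS_{t-i-j}=\varrho^{ij}S_{t-i}S_{t-j}$, we have $H_t=S_t^{-1}D_t\hat H_tD_t$. Substituting this into $G_t=H_t^2+G_{t-d}$ gives
$$g_t:=D_tG_t^{-1}\varphi_t=(\hat H_t+\Lambda_t\hat H_t^{-1}\Gamma_t)^{-1}e_0,\qquad\Lambda_t=\operatorname{diag}\big(S_{t-d+1}^2/S_{t-i}^2\big).$$
The $i$th diagonal entry of $\Lambda_t$ is a constant times $\varepsilon_t^{2(d-1-i)}$. With $Q=\operatorname{diag}(\varrho^{d-1+i})$, the exact updates are
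$$Y_{t+1}=\kappa_t^\top\hat H_te_0+\frac{w_{t+1}}{S_{t+1}},\qquad\kappa_{t+1}=\operatorname{diag}(\varrho^{-i-1})\,(\kappa_t-cY_{t+1}g_t),$$
$$\Gamma_{t+1}=\varepsilon_t^2\,Q\big(\Gamma_t+\hat H_te_{d-1}e_{d-1}^\top\hat H_t\big)Q,\qquad\varepsilon_{t+1}=\varepsilon_t/\varrho .$$
These formulas prove items 1 and 3.

On $\mathcal L$, we have $g_t=\hat H_t^{-1}e_0=D_tH_t^{-1}e_0$, which is the scaled gain of (3). Along a solution of (4), the scaled form of $k_t=\eta H_{t-1}^{-1}\varphi_t$ is
$$\kappa_t=\eta\varrho^{-1}\operatorname{diag}(\varrho^{-i})\,\hat H_{t-1}^{-1}\operatorname{diag}(\varrho^{-i})\,\hat H_te_0. \tag{8}$$
This is periodic when $Y$ is, which proves item 2. ∎

By (2), $k_n$ and $G_n$ are smooth functions of the *prefix* $(y_1,\dots,y_n)$, and so is $z_n$. The map from $(w_1,\dots,w_n)$ to the prefix is a triangular bijection with unit Jacobian. Hence the prefix has a continuous, everywhere positive density.

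**Lemma 3 (Steering).** *There is $n$, depending only on $d$, with the following property. Let $U\subset\mathcal L$ be compact and $\delta>0$. For some $K\ge1$ and all sufficiently large $M$, there is a continuous assignment of prefixes to points $u\in U$ such that $|z_n-u|<\delta$.*

*Proof.* Write $0^j$ for a run of $j$ zeros. The prefix consists of three parts:

- the run $0^d$;
- for $j=0,\dots,d-1$, the block $M_j\,(1,0^d,1,0^j,\nu_j,0^d)$;
- the block $M(\zeta,0^d)$, followed by the $2d-1$ values $S_tY_t$ prescribed by $u$.

The $Y$-coordinates of $z_n$ are then exact. We choose the remaining parameters in turn.

*Step 1: The last part.* We have $\varepsilon_n=O(1/K)$, and the prescribed values contribute $O(K^{-2})$ to $\Gamma_n$. Fix $K$ so large that both are small. The isolated value $M\zeta$ contributes $M^2\zeta^2I$ to $G_{n-d}$, and hence $O_K(\zeta^2)$ to $\Gamma_n$. Fix $\zeta>0$ so that this is small too.

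If the earlier parts are bounded, their contribution to $\Gamma_n$ vanishes as $M\to\infty$. In the same limit, $G_t/M^2$ converges uniformly to a matrix $\succeq\zeta^2I$ at every time in the last part where $\varphi_ty_{t+1}$ can be nonzero. The total change of $k$ during the last part thus converges uniformly to a continuous function $\Theta(u)$. This function does not depend on the earlier parts.

*Step 2: The middle blocks.* In block $j$, the product $\varphi_ty_{t+1}$ vanishes except at one time, when $\varphi_t=M_je_j$ and $y_{t+1}=M_j\nu_j$. At that time, $G_t/M_j^2\to I+\sum_{i\le j}e_ie_i^\top$ as $M_j\to\infty$. The block therefore changes $k$ by $-c\nu_je_j/2+o(1)$.

Let $k(u)$ be the value of $k_n$ prescribed by $u$, which does not depend on $M$. Define the continuous function $\nu(u)$ by
$$k_0-\tfrac c2\nu(u)+\Theta(u)=k(u).$$
Taking $M_0,\dots,M_{d-1},M$ successively large makes all the errors small, uniformly on $U$. ∎

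### B.5 Proof of Proposition 3

Let $F$ be the $P$-step map of $\Phi$, with the $P$ scaled noises as its second argument. Let
$$\mathcal B=\{|w_{n+i}|\le i\ \text{ for all }i\ge1\}.$$
This event has positive probability and is independent of the prefix. For each fixed $\lambda\in(0,1)$, the $j$th group of scaled noises has norm $O(\lambda^j/M)$ on $\mathcal B$, uniformly in $K\ge1/2$. It thus meets the hypothesis of Lemma A.4 once $M$ is large.

Fix a small compact neighbourhood $\mathcal V$ of the periodic orbit. On $\mathcal V$, for small noise, $\Phi$ is Lipschitz in the state with some constant $L\ge2$. Also $|\hat He_0|$ is bounded below on $\mathcal V$.

Put $\gamma=\frac12\log\varrho$. If $z_T\in\mathcal V$, then one of the last $d$ outputs has magnitude at least a constant times $S_{T-d+1}$. Hence, on $\mathcal B$ and for large $T$,
$$z_T\in\mathcal V\quad\Longrightarrow\quad R_T\ge e^{\gamma T^2}. \tag{9}$$

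**Part (a).** Choose $\lambda\in(\varrho^{-P},1)$ different from all eigenvalue moduli of $\partial_zF(z^*,0)$. By Lemma 2, $E^+\subset\mathcal L$. For small $\delta$, apply Lemma 3 with accuracy $\delta^2$ to
$$U=\{z^*+v:\ v\in E^+,\ |v|\le\delta\}.$$
Fix any realization of the later noise in $\mathcal B$. Lemma A.4 gives a prefix whose trajectory stays within $O(\delta)$ of the periodic orbit forever. This prefix lies in a compact set that does not depend on the realization.

By the Lipschitz bound, every prefix within distance $\delta'L^{-T}$ of it keeps the trajectory in $\mathcal V$ up to time $T$. Here $\delta'>0$ depends on neither $T$ nor the realization. The prefix density is bounded below on compact sets, so this ball has probability at least a constant times $L^{-nT}$. Fubini's theorem and (9) prove (a), with $C=n\log L+1$.

**Part (b).** *Step 1: The spectrum.* Consider the noise-free $P$-step map on $\mathcal L$. After $d$ steps, (8) holds. The map therefore factors through the last $2d$ values of $Y$. Composing the two factors in the opposite order gives the scaled $P$-step map of (4). The two compositions have the same nonzero eigenvalues, with multiplicity.

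By the proof of Lemma 1, two of these eigenvalues equal $1$ and come from rescaling. The other two are those of the return map on shapes, and lie inside the unit circle. Together with Lemma 2, this shows that for $\lambda<1$ close enough to one, $E^+$ is exactly the tangent plane at $z^*$ to the rescalings of $z^*$.

*Step 2: Adjusting the scale.* By Lemma 3, the prefixes with $|z_n-z^*|<\delta^2$ form a nonempty open set. Fix any such prefix, and any later noise in $\mathcal B$.

Replacing $(M,K)$ by $(Me^{v_1},Ke^{v_2})$ does not change the actual trajectory. It only changes its scaled description, by a rescaling. Identify $(v_1,v_2)$ with a vector $v\in E^+$ through the derivative of this action at $z^*$. For $|v|\le\delta$, the new description of the state at time $n$ is $z^*+v+O(\delta^2)$.

By Lemma A.4, for some $v$ the scaled trajectory stays in $\mathcal V$ forever. Then (9) holds for all large $T$. The open set of prefixes and the event $\mathcal B$ are independent, and both have positive probability. This proves (b). ∎

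**Remark.** The triple $(\varphi_n,\theta_n,G_{n-1})$ is itself a valid initialization. Taking the later noise to be zero in part (a) shows that, for even $d$ and every $\beta\ne b$, the noise-free regulator diverges from some initialization.

## Appendix C Proofs for Section 5

### C.1 Two-mode coordinates

For $r\notin\{0,1\}$ and $\xi\neq0$, say that the shape at time $t$ has coordinates $(r,\xi)$ if
$$y_{t+j}=\alpha\lambda^j(1+\xi r^j),\qquad j=-2,-1,0,1.$$
The map from $(\alpha,\lambda,r,\xi)$ to the window is a local diffeomorphism, since its Jacobian is a confluent Vandermonde determinant up to nonzero factors. The pairs $(r,\xi)$ and $(1/r,1/\xi)$ describe the same shape. With $J(r)=(r-1)^2/r$, we have
$$x_t-1=\frac{J(r)\,\xi}{(1+\xi)^2},\qquad x_{t-1}-1=\frac{J(r)\,\xi/r}{(1+\xi/r)^2}. \tag{10}$$
The Hankel determinants of such a window are nonzero. In the next lemma, all variables may be complex.

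**Lemma 4 (One step with two modes).** *Let $r$ range over a compact subset of $\{|r|>1\}$, and let $\vartheta=|c|(1+|\xi|)^2/|\xi|$ be sufficiently small. One step of (4) is holomorphic in $(r,\xi,c)$ and satisfies*
$$r'=r+O(\vartheta),\qquad\xi'=r\xi\,(1+O(\vartheta)),\qquad\lambda'=\lambda\,(1+O(\vartheta)).$$
*The same holds for one backward step, with $\xi/r$ in place of $r\xi$.*

*Proof.* Take $t=0$ and $\alpha=\lambda=1$. The new value is $y_2=(1-c)(1+\xi r^2)$. Since $y_{-1}y_1-y_0^2=J(r)\xi$, the recurrence fitted to the new window has characteristic polynomial
$$\chi(z)=(z-1)(z-r)+\frac{c(1+\xi r^2)}{J(r)\xi}\,(y_{-1}z-y_0).$$
The added term has coefficients of size $O(\vartheta)$. More precisely, it is $O(|c|(1+|\xi|))$ at $z=1$ and $O(|c|(1+|\xi|)/|\xi|)$ at $z=r$. The roots are therefore simple, and
$$\lambda_1=1+O\big(|c|(1+|\xi|)\big),\qquad\lambda_2=r+O\big(|c|(1+|\xi|)/|\xi|\big).$$
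The new coordinates are $\lambda'=\lambda_1$, $\ r'=\lambda_2/\lambda_1$ and
$$\xi'=r'\,\frac{y_1-\lambda_1y_0}{\lambda_2y_0-y_1}=r'\,\frac{\xi(r-1)(1+O(\vartheta))}{(r-1)(1+O(\vartheta))}.$$
This proves the forward statement.

In the variables $(r,\log\xi)$, the step differs by $O(\vartheta)$ from $(r,\log\xi+\log r)$ on polydiscs of fixed radius. By Cauchy's estimates and the contraction principle, it has a holomorphic local inverse with the stated error. By (6), the new value is a nonconstant Möbius function of the discarded one. The backward step is thus unique, and it equals this inverse. ∎

### C.2 Proof of Proposition 4

Write $x_t=1+cs_t$. Then (5) becomes
$$s_{t+1}=-1+\frac{(1-c)\,s_t^2}{(1+cs_t)^2\,s_{t-1}}. \tag{11}$$
At $c=0$, the ratios $q_t=s_t/s_{t-1}$ satisfy
$$q_{t+1}=q_t-1/s_t,\qquad q_{t+2}-q_{t+1}=\frac{q_{t+1}-q_t}{q_{t+1}}. \tag{12}$$
We parametrize the shape at time $0$ by $p\in(-1,0)$ and $v\ge5/2$, setting
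$$s_{-1}=1/p,\qquad s_0=c^2\tau,\qquad\tau=1+\frac1{1+v}.$$

*Step 1: The burst.* As $c\to0$, successive substitution in (11) gives
$$s_1=-1+O(c^4),\qquad s_2=\frac{1+O(c)}{c^2\tau},\qquad s_3=-\frac{1+O(c)}{c^2},$$
$$s_4=\frac1{1+v}+O(c),\qquad s_5=-1+O(c^2).$$
In particular, $s_4$ and $s_5$ extend holomorphically to $c=0$, and
$$x_2x_3=-\frac{1+O(c)}{c^2\tau}. \tag{13}$$

*Step 2: The forward limit at $c=0$.* Here $s_5=-1$, $\ q_6=-v$ and $q_7=-v-1/v$. By (12), if $q_{t+1}<-1$, then $q_{t+2}$ lies between $q_t$ and $q_{t+1}$. Hence all later ratios lie in $[-v-1/v,-v]$. They converge to a limit $r(v)$ in this interval, and $|s_t|$ grows geometrically.

We claim that $r'(v)<0$. For $t\ge6$, we have $|q_{t+1}-q_t|=\prod_{i=6}^t|q_i|^{-1}$. If $|\partial_vq_i|\le2$ for $6\le i\le t$, the derivative of this product has absolute value at most $2(t-5)v^{-(t-4)}$. These bounds sum to $2/(v-1)^2\le8/9$. By induction, $|\partial_vq_t+1|\le8/9$ for all $t\ge6$. The derivatives converge uniformly, so $r'(v)\le-1/9$.

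*Step 3: The backward limit at $c=0$.* Here
$$q_{-1}=p,\qquad q_{-2}=p(1+p),\qquad q_{-3}=p(1+p)(1+p^2).$$
By (12), if $q_{t+1}\in(-1,0)$, then $q_t$ lies between $q_{t+1}$ and $q_{t+2}$. As $t\to-\infty$, the ratios thus converge to a limit $\mu(p)<0$, and $|s_t|$ grows geometrically. With $u=|p|$,
$$u(1-u)\le|\mu(p)|\le u(1-u)(1+u^2)<\tfrac13. \tag{14}$$
The last inequality holds because the difference of its two sides is $(u^2-u/2)^2+\frac34(u-\frac23)^2$.

Since $r(5/2)\ge-2.9$, there is a unique $v(p)>5/2$ with $r(v(p))=1/\mu(p)$. Put $\ell(p)=-\log|\mu(p)|$, and define the compact curve
$$\mathcal C=\{(p,v(p),\ell(p)):\ -0.9\le p\le-0.1\}.$$
By (14),
$$\ell(-1/2)\le\log4,\qquad\min\{\ell(-0.9),\ell(-0.1)\}>\log5. \tag{15}$$
Note also that $s_t$ has sign $(-1)^t$, both for $t\ge5$ and for $t\le-1$.

*Step 4: The long phase.* Let $c=e^{-n\ell}$ with $n\to\infty$. Fix a large integer $L$, and then a small connected complex neighbourhood of $\mathcal C$ for $(p,v,\ell)$. In this step, $s_{\pm L}$ and $q_{\pm L}$ denote the values at $c=0$.

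Apply the implicit function theorem to (10), in the unknowns $r$ and $\xi/c$. At time $-L$, also pass to the equivalent pair $(1/r,1/\xi)$. The shapes at times $\pm L$ then have holomorphic coordinates
$$r_L=q_L+O(c),\qquad\xi_L=\frac{c\,s_L}{J(q_L)}(1+O(c)),$$
$$r_{-L}=\frac1{q_{-L}}+O(c),\qquad\frac1{\xi_{-L}}=\frac{c\,s_{-L}}{J(q_{-L})}(1+O(c)).$$

Iterate Lemma 4 forward from time $L$ to time $n$. On $\mathcal C$, we have $|r(v)|=e^{\ell}>3$. As long as $r_t$ stays close to $r_L$ and $\vartheta_t$ is small, each step therefore multiplies $|\xi_t|$ by a factor between $2$ and $e^{1.5\operatorname{Re}\ell}$. Summing geometric series gives
$$\sum_t\vartheta_t\le2\sum_t\Big(\frac{|c|}{|\xi_t|}+|c||\xi_t|\Big)\le\frac{C}{|s_L|}+O_L(|c|^{1/2}), \tag{16}$$
where $C$ does not depend on $L$. For large $L$ and then large $n$, the right side is small. By induction, the two conditions thus persist up to time $n$. The same argument applies backward from $-L$ to $-n$, with $1/\xi_t$ in the role of $\xi_t$.

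At real parameters, $J<0$, and $\xi_t$ has sign $-(-1)^t$ in both directions. Hence $\xi_n/\xi_{-n}>0$. Define
$$F_n(p,v,\ell)=\Big(r_n-r_{-n},\ \ \frac1n\log\frac{\xi_n}{\xi_{-n}}\Big).$$
The logarithm is real at real parameters. It extends holomorphically by writing $\log c=-n\ell$ and summing the principal logarithms of the ratios $-\xi_{t+1}/\xi_t$. The functions $F_n$ are then holomorphic and uniformly bounded.

At each real point, estimate (16) is available for arbitrarily large $L$. Letting $n\to\infty$ and then $L\to\infty$ shows that
$$F_n\ \longrightarrow\ F_\infty=\Big(r(v)-\frac1{\mu(p)},\ \ \log\frac{r(v)}{\mu(p)}-2\ell\Big).$$
By Theorem A.3, the convergence holds in $C^1$ near $\mathcal C$.

*Step 5: A curve of accelerating orbits.* The function $F_\infty$ vanishes on $\mathcal C$, and $\det(\partial_vF_\infty,\partial_\ell F_\infty)=-2r'(v)\ne0$. For large $n$, the equation $F_n=0$ therefore has a real $C^1$ solution curve
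$$(p,v_n(p),\ell_n(p)),\qquad-0.9\le p\le-0.1,$$
which converges uniformly to $\mathcal C$. Along it, $\det(\partial_vF_n,\partial_\ell F_n)\neq0$.

At each point of this curve, the shapes at times $n$ and $-n$ coincide. We thus have a periodic shape of period $2n$ for $c=e^{-n\ell_n(p)}$, and all its Hankel determinants are nonzero.

To estimate $\Pi$, follow the growth ratio $y_{t+1}/y_t$ around one period. In two-mode coordinates, it equals $\lambda_t(1+r_t\xi_t)/(1+\xi_t)$.

- From time $L$ to time $2n-L$, the factor $\lambda_t$ changes by a bounded multiple, by Lemma 4 and (16). Since $\xi_L\to0$ and $|\xi_{2n-L}|\to\infty$, the growth ratio changes by a factor whose modulus is bounded away from zero.
- Over the remaining $2L$ steps, it is multiplied by $\prod_{-L<t\le L}x_t$. By (13), this product is $-(1+O(c))/(c^2\tau)$.

Hence $|\Pi|>1$ along the whole curve when $n$ is large. By Lemma 1, these orbits are accelerating after rescaling, and the Jacobian $\mathcal J$ of the return map on shapes satisfies
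$$0<\det\mathcal J<1. \tag{17}$$

*Step 6: An attracting orbit on the curve.* By (15), the derivative $\ell_n'$ takes both signs. Differentiating $F_n=0$ along the curve gives
$$\det(\partial_pF_n,\partial_vF_n)=\ell_n'\,\det(\partial_vF_n,\partial_\ell F_n),$$
so the left side takes both signs too.

For fixed $c$, write $F_n=X^+-X^-$, where $X^\pm(p,v)=(r_{\pm n},\,n^{-1}\log|\xi_{\pm n}|)$. Both maps are local diffeomorphisms, by (6). The return map is $(X^-)^{-1}\circ X^+$, and so
$$\det(\partial_pF_n,\partial_vF_n)=\det(DX^-)\,\det(\mathcal J-I).$$
The first factor is continuous and never vanishes on the curve. Thus $\det(\mathcal J-I)=1-\operatorname{tr}\mathcal J+\det\mathcal J$ takes both signs, and at some point it lies in $(0,1)$. At that point,
$$0<\operatorname{tr}\mathcal J<1+\det\mathcal J .$$
Together with (17), this places both eigenvalues of $\mathcal J$ strictly inside the unit circle.

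For every large $n$, we have obtained an attracting accelerating orbit at some $c_n\in(0,e^{-n})$. By the implicit function theorem, the periodic shape persists on an open interval around $c_n$. It remains attracting there, with $|\Pi|>1$. Let $\mathcal U$ be the union of these intervals. ∎
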